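# Trace-norm multi-task learning with few examples per task in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trace-norm regularized multi-task learning in which every task has its own features, its own nonnegative convex loss, and at most $s$ examples. Existing guarantees for this problem grow polynomially with the dimensions or with the scale of the data. We give a randomized algorithm that finds a $d\times k$ weight matrix whose objective is within a factor $1+\varepsilon$ of the minimum. It uses $\tilde O\big(\varepsilon^{-6.5}(s\cdot\mathrm{nnz}+s^4(d+k))\big)$ arithmetic operations, where nnz is the number of nonzero feature values, and solves $\tilde O(s\varepsilon^{-3.5})$ small convex problems per task. These counts do not depend on the regularization coefficient, the conditioning of the features, the smoothness of the losses, or the rank of the minimizer. The output has rank $O(s/\varepsilon)$, which we prove is optimal in the worst case.

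## 1 Introduction

Multi-task learning matters most when tasks are numerous and each has few examples, as in conjoint analysis and collaborative filtering. The standard convex formulation couples the tasks through the trace norm of the weight matrix [3, 18]. Its statistical behavior with scarce data has been studied in [5]. Here we ask how much computation it needs.

Scalable methods are of two main kinds. Proximal methods [12, 14] compute a singular-value decomposition (SVD) in each iteration. Rank-one methods [6, 8, 10] compute only a leading singular pair. In particular, Dudík, Harchaoui and Malick [6] treat every normalized rank-one matrix as a coordinate and run greedy coordinate descent in the resulting lifted space. Their experiments suggest that this copes well with large matrices and correlated features.

A cheap iteration does not make a scalable algorithm, however. The iteration bounds of both kinds involve the curvature of the loss and the norm of the solution, and these grow with the dimensions on ordinary instances. Greedy descent can need a number of iterations proportional to the number of tasks, even with one example per task and a rank-one solution.

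We show that, for a fixed relative accuracy, the number of examples per task controls the whole problem up to logarithms. If no task has more than $s$ examples, then $O(s/\varepsilon)$ coordinates always give a $(1+\varepsilon)$-approximation, and this many can be necessary. They can be found with $\tilde O(s)\,\mathrm{poly}(1/\varepsilon)$ passes over the features. The losses may be any nonnegative closed convex functions, including hinge losses and equality constraints. To our knowledge, this is the first approximation scheme for this class whose cost is nearly linear in the input for fixed $s$ and $\varepsilon$.

The algorithm has two ingredients. New coordinates come from a short power iteration, started at random, on the accumulated residuals of all tasks. In addition, each task damps any residual that is large relative to its own earlier residuals. The damping keeps the accumulated matrix stable. A determinant argument shows that it affects each task in only $\tilde O(s/\varepsilon^2)$ iterations.

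Several of our tools are borrowed. The variational form of the trace norm is that of [3]. Restricting updates to small relative increments is the idea behind width-independent solvers for positive linear and semidefinite programs [15, 16, 2]. The Schatten-norm potential appears in that setting in [11], and Gaussian sketching of matrix weights in [4]. The determinant argument is familiar from online learning [9]. Our contribution is the damping rule and its analysis, which make these tools apply when each task has a continuum of possible residual directions.

Sec. 2 states the problem. Sec. 3 presents the lifting, the algorithm and its guarantees. Sec. 4 gives a hard instance for greedy descent. Proofs are in the appendix.

## 2 Multi-task learning with trace-norm regularization

### 2.1 Multi-task losses

There are $m$ tasks. Task $j$ has a nonzero feature matrix $X_j\in\mathbb R^{n_j\times d}$, a weight matrix $W_j\in\mathbb R^{d\times k_j}$, and a loss $L_j$ of its predictions $X_jW_j$. We write
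$$W=[W_1,\dots,W_m]\in\mathbb R^{d\times k},\qquad \phi(W)=\sum_{j=1}^m L_j(X_jW_j),\qquad s=\max_j n_j .$$
The total number of nonzero entries of the $X_j$ is denoted by nnz.

The multi-task multinomial logistic regression of [6] has this form, with $k_j$ classes in task $j$. So does matrix completion: each column is a task, and the rows of $X_j$ are the standard basis vectors of its observed entries. With the hinge loss, the latter is maximum-margin matrix factorization [18].

### 2.2 Matrix norms

We write $\|\cdot\|_p$ for the Schatten $p$-norm. The cases $p=1,2,\infty$ are the trace norm $\|\cdot\|_*$, the Frobenius norm $\|\cdot\|_F$ and the spectral norm $\|\cdot\|_\infty$. We use the inequalities $\|AC\|_*\le\|A\|_F\|C\|_F$ and $\langle S,W\rangle\le\|S\|_\infty\|W\|_*$.

### 2.3 Learning with trace-norm penalty

For $\lambda>0$, the problem is
$$\underset{W\in\mathbb R^{d\times k}}{\text{Minimize}}\quad \phi_\lambda(W):=\phi(W)+\lambda\|W\|_* .\tag{1}$$
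Our assumptions are:

(A) **convexity**: each $L_j$ is convex and lower semicontinuous;

(B) **nonnegativity**: each $L_j$ takes values in $[0,+\infty]$, and $\phi$ is finite somewhere.

No smoothness is assumed. Since $\phi_\lambda$ is coercive, it attains its minimum, which we denote by $\phi^\star$. Dividing the losses by $\lambda$ preserves approximation factors, so we take $\lambda=1$ in the algorithm and its analysis.

### 2.4 Local problems

Let the columns of $Q_j\in\mathbb R^{d\times s_j}$ be an orthonormal basis of the row space of $X_j$, so that $s_j\le s$. With $f_j(B)=L_j(X_jQ_jB)$ we have $\phi(W)=\sum_jf_j(Q_j^\top W_j)$.

A *local problem* asks for the minimizer and the minimum of $f_j$ plus either a positive definite quadratic form or the Frobenius norm. It concerns one task and has at most $sk_j$ variables. The one we use most is
$$H_j(K,\tau)=\min_{B\in\mathbb R^{s_j\times k_j}}\ \tau f_j(B)+\frac{\tau^2}{2}\operatorname{tr}(B^\top K^{-1}B),\qquad K\succ0,\ \tau>0 .\tag{2}$$
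This is single-task kernel learning with Gram matrix $K/\tau$. For the squared loss it is a linear system. If $B$ solves (2), its *residual* $Z=\tau K^{-1}B$ satisfies $-Z\in\partial f_j(B)$.

We count local problems separately from all other work. The other work is measured in real arithmetic operations, including square roots and Gaussian draws. The notation $\tilde O$ hides factors polylogarithmic in $d$, $m$, $s$, $1/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability.

## 3 Trace-norm optimization via leverage-damped lifting

### 3.1 Lifting to feature directions

We lift only the left factor. A coordinate is a direction $u\in\mathbb R^d$, and each task chooses its own coefficients on the available directions. A family of directions is summarized by the matrix $D=\sum uu^\top$, which task $j$ sees through $K_j=Q_j^\top DQ_j$.

For $D\succ0$ and $B=(B_1,\dots,B_m)$, define
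$$\omega(D,B)=\Big(\operatorname{tr}D\cdot\sum_j\operatorname{tr}(B_j^\top K_j^{-1}B_j)\Big)^{1/2}.$$
The next proposition turns a pair $(D,B)$ into a low-rank matrix with loss exactly $\sum_jf_j(B_j)$ and expected trace norm not much above $\omega(D,B)$.

**Proposition 3.1.** *Let $\varepsilon>0$ and $N=\lceil(s+1)(1+1/\varepsilon)\rceil$. Let $A\in\mathbb R^{d\times N}$ have independent $\mathcal N(0,D)$ columns. Almost surely, every system $Q_j^\top AC_j=B_j$ is solvable. Its least-norm solutions $C=[C_1,\dots,C_m]$ satisfy*
$$\mathbb E\,\|A\|_F\|C\|_F\le\sqrt{1+\varepsilon}\ \omega(D,B).$$

Gaussian sampling is a standard way to reduce the rank of a semidefinite solution, at the price of perturbing its constraints [17]. Here each task repairs its own constraints exactly. This determines how many coordinates are needed.

**Theorem 3.2.** *Let $0<\varepsilon<1$.*

*(i) For every $W$ there is a matrix $W'$ of rank at most $\lceil(s+1)(1+1/\varepsilon)\rceil$ such that $X_jW_j'=X_jW_j$ for all $j$ and $\|W'\|_*\le(1+\varepsilon)\|W\|_*$.*

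*(ii) For every $s$ there is an instance satisfying (A) and (B) in which every $W$ with $\phi_\lambda(W)\le(1+\varepsilon)\phi^\star$ has rank greater than $s/(3\varepsilon)$.*

Part (i) samples its directions from a matrix that is already known. The algorithm below finds them without knowing a solution.

### 3.2 The algorithm

Algorithm 1, called **LevLift**, takes a radius $R>0$, which should be close to the trace norm of a solution. For $0<\varepsilon\le1/20$ and $0<\delta<1$, set
$$\kappa=\lceil\varepsilon^{-1}\log(2d)\rceil,\qquad p=2\kappa+1,\qquad \eta=\varepsilon/p .$$
Let $T$ be the least positive integer such that
$$\varepsilon T\ge\frac{6s}{\eta}\log\frac{20\,dmT}{\varepsilon},\tag{3}$$
and let $b=\lceil16\varepsilon^{-2}\log(4mT/\delta)\rceil$. Thus $T=\tilde O(s/\varepsilon^3)$.

---

**Algorithm 1** LevLift$(R,\varepsilon,\delta)$

**Initialization:** $D=(R/d)I$. For every task, $K_j=(R/d)I$, $\;Y_j=I/m$, $\;\tau_j=1/d$.

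For $t=1,\dots,T$:

1. *Fit.* For every $j$, let $B_j$ solve (2) at $(K_j,\tau_j)$, and let $Z_j=\tau_jK_j^{-1}B_j$.

2. *Draw directions.* Let $\Psi=\sum_jQ_jY_jQ_j^\top$. Draw a $d\times b$ standard Gaussian matrix $\Gamma$ and set
$$U=\sqrt R\,\frac{\Psi^\kappa\Gamma}{\|\Psi^\kappa\Gamma\|_F},\qquad V_j=Q_j^\top U .$$

3. *Damp.* If $\operatorname{tr}(V_j^\top K_j^{-1}V_j)>\varepsilon$, set $\theta_j=0$. Otherwise, with the convention $\eta/0=+\infty$, set
$$\theta_j=\min\Big\{1,\ \eta\tau_j,\ \frac{\eta}{\operatorname{tr}(Z_j^\top Y_j^{-1}Z_j)}\Big\}.$$

4. *Update.* Set $D\leftarrow D+UU^\top$ and, for every $j$,
$$K_j\leftarrow K_j+V_jV_j^\top,\qquad Y_j\leftarrow Y_j+\theta_jZ_jZ_j^\top,\qquad \tau_j\leftarrow\tau_j+\theta_j .$$

**Output:** perform Step 1 once more and return $(D,B)$.

---

The identity $K_j=Q_j^\top DQ_j$ holds throughout. Neither $D$ nor $\Psi$ is formed explicitly. The matrix $Y_j$ records the past residuals of task $j$, and $\operatorname{tr}(Z_j^\top Y_j^{-1}Z_j)$ is the leverage of the current residual against that record.

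The analysis rests on two one-step estimates. The first says that a task gains whenever the new directions correlate with its residual.

**Proposition 3.3.** *In any iteration, let $q_j=f_j(B_j)+\langle Z_j,B_j\rangle$. Then*
$$H_j(K_j+V_jV_j^\top,\tau_j+\theta_j)\le H_j(K_j,\tau_j)+e^{\varepsilon}\theta_jq_j-\tfrac12e^{-\varepsilon}\theta_j\|V_j^\top Z_j\|_F^2 .$$

The second says that, under small relative increments, the norm of $\Psi$ grows only through directions that the power iteration detects. It is a variant of the potential estimates used for Schatten packing [11].

**Proposition 3.4.** *If $\Psi\succeq0$ is a nonzero $d\times d$ matrix and $0\preceq\Delta\preceq\eta\Psi$, then*
$$\|\Psi+\Delta\|_p\le\|\Psi\|_p+e^{2\varepsilon}\,\frac{\langle\Psi^{p-1},\Delta\rangle}{\operatorname{tr}\Psi^{p-1}} .$$

Together these bound the final values $H_j$. To use that bound, we show that every task has weight $\theta_j=1$ in all but $\varepsilon T$ iterations.

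**Theorem 3.5.** *Assume (A) and (B). Let $W^\star$ be any matrix with $\|W^\star\|_*\le R$ and $\phi(W^\star)\le R/\varepsilon$. With probability at least $1-\delta/2$, the output of* **LevLift** *satisfies*
$$\sum_jf_j(B_j)+\omega(D,B)\le e^{10\varepsilon}\Big(\phi(W^\star)+\frac{\|W^\star\|_*^2}{2R}+\frac R2\Big).$$

**Choice of the radius.** Fitting the tasks separately gives the number
$$F_0=\sum_j\min_B\big(f_j(B)+\|B\|_F\big).$$
If $F_0=0$, then $W=0$ is optimal. Otherwise, run **LevLift** on a geometric grid of radii with ratio $1+\sqrt\varepsilon$. The grid starts at $\varepsilon F_0/\sqrt m$ and ends at its first value above $2\sqrt s\,F_0$.

For each output, draw $\lceil\log_2(2/\delta)\rceil$ independent pairs $(A,C)$ as in Prop. 3.1. Among all these pairs, return the one with the least value of
$$J=\sum_jf_j(B_j)+\|A\|_F\|C\|_F .$$
Running this procedure with $\varepsilon/40$ in place of $\varepsilon$ gives our main result.

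**Theorem 3.6.** *Assume (A) and (B), and let every task have at most $s$ examples. For any $\lambda>0$ and $\varepsilon,\delta\in(0,1)$, the procedure returns a factored matrix $W=AC$ of rank $O(s/\varepsilon)$ such that, with probability at least $1-\delta$,*
$$\phi_\lambda(W)\le(1+\varepsilon)\,\phi^\star .$$
*It solves $\tilde O(s\varepsilon^{-3.5})$ local problems per task and performs*
$$\tilde O\Big(\varepsilon^{-6.5}\big(s\cdot\mathrm{nnz}+s^4(d+k)\big)\Big)$$
*other arithmetic operations.*

Under interpolation constraints each $f_j$ is finite at a single point, so the local problems are trivial.

**Corollary 3.7.** *Prescribe any set of entries of a $d\times k$ matrix, with at most $s$ in each column. In $\tilde O(\varepsilon^{-6.5}s^4(d+k))$ arithmetic operations one can compute, in factored form, a matrix of rank $O(s/\varepsilon)$ that matches these entries exactly. With probability at least $1-\delta$, its trace norm is at most $1+\varepsilon$ times the least possible.*

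The corollary needs neither random sampling of the entries nor incoherence.

**Running time.** We store $Q_j$ as $X_j^\top$ times an $n_j\times s_j$ matrix, obtained from the Gram matrix $X_jX_j^\top$. This setup costs $O(s\cdot\mathrm{nnz}+ms^3)$. For one radius, the remaining costs are as follows.

- A product of $\Psi$ with a vector costs $O(\mathrm{nnz}+ms^2+d)$. There are $Tb\kappa=\tilde O(s/\varepsilon^6)$ such products. Their cost also covers forming the $V_j$ and updating the $K_j$.
- The other small-matrix operations cost $O(ms^3+ks^2)$ per iteration.
- Drawing $A$ from the stored blocks $U$ costs $O(dTbN)=\tilde O(ds^2/\varepsilon^6)$.
- Computing $C$ costs $O(N(\mathrm{nnz}+ms^2+ks))$.

There are $\tilde O(\varepsilon^{-1/2})$ radii and $m\le k$, which gives the counts in Theorem 3.6. The term $s\cdot\mathrm{nnz}$ is also the usual cost of forming the Gram matrices for learning the tasks separately. For fixed $\varepsilon$ the algorithm generates $\tilde O(s)$ directions in total, which is optimal up to logarithms by Theorem 3.2(ii). The local problems need not be solved exactly; see the remark after the proof of Theorem 3.5.

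### 3.3 Previous algorithms

**Rank-one descent and conditional gradient.** For a loss with curvature $H$, the standard bound for additive error $\zeta$ is $O(H\|W^\star\|_*^2/\zeta)$ iterations [8, 10]. Take a $d\times d$ completion problem with $s$ entries per column and the average squared loss. Then $H$ is of order $1/(sd)$, while a solution with entries of order one has trace norm at least of order $d$. The bound is therefore at least of order $d/(s\zeta)$. Variants with linear rates [1, 7] require strong convexity or quadratic growth, and their rates depend on the associated constants.

**Proximal gradient.** The accelerated method [12] needs $O(\sqrt{H/\zeta}\,\|W^\star\|_F)$ iterations. In the same example this is of order $\sqrt{d/(s\zeta)}$, with an SVD in each iteration. Interior-point methods reach high accuracy but solve much larger linear systems; see [14] for a comparison. All of these methods depend on the accuracy more mildly than ours.

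**Iterative rescaling.** The method of [3] also alternates between separate task fits and an update of a shared matrix $D$. Its update is a dense matrix square root, and we know of no iteration bound for it that is independent of the data.

**Positive semidefinite programs.** The dual of (1) constrains a sum of positive semidefinite matrices, one per task, to lie below the identity. The solvers of [16, 2, 11] handle such packing constraints for an explicit list of matrices, with one scalar weight each. That is close to our setting when $s=1$. For larger $s$ a task chooses its residual direction from a sphere, and listing a net of that sphere takes time exponential in $s$. Our matrices $Y_j$ replace the scalar weights, and the iteration count is linear in $s$.

## 4 A hard instance for greedy descent

The dependence of greedy descent on the dimension is real, as a diagonal example shows. Let $d=m$ and $\lambda=1/16$. Give task $j$ the single example $e_j$ and the loss $L_j(x)=\frac12(x-y_j)^2$, where $y_j=1+j/m$.

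**Proposition 4.1.** *This instance has a rank-one solution. The rank-one descent of [6], started at zero with exact leading singular pairs and exact line search, has $\phi_\lambda(W_t)>2\phi^\star$ for all $t\le m/2$.*

On the same instance, Theorem 3.6 reaches any fixed approximation factor with a number of passes over the data that is polylogarithmic in $m$.

## 5 Conclusion

For nonnegative convex losses and a fixed relative accuracy, trace-norm multi-task learning with $s$ examples per task needs $\tilde O(s)$ passes over the features and $\tilde O(s)$ small fits per task. The worst-case number of rank-one coordinates is $\Theta(s/\varepsilon)$.

The result is theoretical, and its exponent in $1/\varepsilon$ is large. It gives no advantage for a single multi-class task with many examples. Lowering the exponent, and replacing the largest task size by the average one, remain open.

## References

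[1] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. In *NIPS*, 2017.

[2] Z. Allen-Zhu, Y. T. Lee, and L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. In *SODA*, 2016.

[3] A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73(3), 2008.

[4] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

[5] E. Boursier, M. Konobeev, and N. Flammarion. Trace norm regularization for multi-task learning with scarce data. In *COLT*, 2022.

[6] M. Dudík, Z. Harchaoui, and J. Malick. Lifted coordinate descent for learning with trace-norm regularization. In *AISTATS*, 2012.

[7] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

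[8] Z. Harchaoui, A. Juditsky, and A. Nemirovski. Conditional gradient algorithms for norm-regularized smooth convex optimization. *Mathematical Programming*, 152, 2015.

[9] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[10] M. Jaggi and M. Sulovský. A simple algorithm for nuclear norm regularized problems. In *ICML*, 2010.

[11] A. Jambulapati, J. Li, and K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. In *NeurIPS*, 2020.

[12] S. Ji and J. Ye. An accelerated gradient method for trace norm minimization. In *ICML*, 2009.

[13] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.

[14] Z. Lu, R. D. C. Monteiro, and M. Yuan. Convex optimization methods for dimension reduction and coefficient estimation in multivariate linear regression. *Mathematical Programming*, 131, 2012.

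[15] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.

[16] R. Peng, K. Tangwongsan, and P. Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135.

[17] A. M.-C. So, Y. Ye, and J. Zhang. A unified theorem on SDP rank reduction. *Mathematics of Operations Research*, 33(4), 2008.

[18] N. Srebro, J. D. M. Rennie, and T. S. Jaakkola. Maximum-margin matrix factorization. In *NIPS*, 2004.

## Appendix A: Proofs

We use two standard facts about Gaussian matrices.

**(G1)** If $G$ has $N$ independent $\mathcal N(0,K)$ columns in $\mathbb R^r$, with $K\succ0$ and $N>r+1$, then $\mathbb E(GG^\top)^{-1}=K^{-1}/(N-r-1)$. If $r\le N\le r+1$, the diagonal entries of $(GG^\top)^{-1}$ have infinite mean.

**(G2)** Let $M$ be a fixed matrix, let $\Gamma$ be standard Gaussian with $b$ columns, and let $0<\varepsilon\le1$. Each of the inequalities
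$$\|M\Gamma\|_F^2\le e^{\varepsilon}b\|M\|_F^2,\qquad \|M\Gamma\|_F^2\ge e^{-\varepsilon}b\|M\|_F^2$$
fails with probability at most $e^{-b\varepsilon^2/16}$. This follows from [13, Lemma 1], applied to a weighted chi-square variable whose weights sum to one and are at most $1/b$.

### Proof of Proposition 3.1

The columns of $G_j=Q_j^\top A$ are independent $\mathcal N(0,K_j)$ vectors, and $N>s_j+1$. So $G_jG_j^\top$ is almost surely invertible, and $C_j=G_j^\top(G_jG_j^\top)^{-1}B_j$. By (G1),
$$\mathbb E\|C_j\|_F^2=\mathbb E\operatorname{tr}\big(B_j^\top(G_jG_j^\top)^{-1}B_j\big)\le\frac{\operatorname{tr}(B_j^\top K_j^{-1}B_j)}{N-s-1}.$$
Moreover, $\mathbb E\|A\|_F^2=N\operatorname{tr}D$ and $N/(N-s-1)\le1+\varepsilon$. The Cauchy–Schwarz inequality gives the claim. □

### Proof of Theorem 3.2

(i) Assume $W\ne0$. Take $D=(WW^\top)^{1/2}+\nu I$ with $\nu>0$, and $B_j=Q_j^\top W_j$. Since $Q_jK_j^{-1}Q_j^\top\preceq D^{-1}$,
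$$\omega(D,B)^2\le\operatorname{tr}D\cdot\operatorname{tr}(W^\top D^{-1}W)\le(\|W\|_*+\nu d)\|W\|_* .$$
For small $\nu$, Prop. 3.1 gives a realization $W'=AC$ with $\|W'\|_*\le(1+\varepsilon)\|W\|_*$. It satisfies $Q_j^\top W'_j=Q_j^\top W_j$, so it makes the same predictions as $W$.

(ii) Let the $X_j$ be independent $s\times d$ standard Gaussian matrices, and let $k_j=1$. Let $L_j$ be zero at $e_1$ and infinite elsewhere. Put $N=\lfloor s/(3\varepsilon)\rfloor$. We may assume $N\ge1$, since $W=0$ is infeasible.

Let $\mathcal D$ be the compact set of positive semidefinite $d\times d$ matrices of trace one and rank at most $N$. Define
$$c(D,X)=\sup_{z\in\mathbb R^s}\big(2z^\top e_1-z^\top XDX^\top z\big).$$
This function is nonnegative, lower semicontinuous, and convex in $D$. It equals $e_1^\top(XDX^\top)^{-1}e_1$ when the inverse exists.

Suppose $W$ is feasible and has rank at most $N$. Then $D=(WW^\top)^{1/2}/\|W\|_*$ belongs to $\mathcal D$, and its range contains each column $w_j$ of $W$. Hence
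$$2z^\top e_1=2z^\top X_jw_j\le z^\top X_jDX_j^\top z+w_j^\top D^\dagger w_j .$$
Taking the supremum over $z$ and summing over $j$ gives
$$\sum_jc(D,X_j)\le\operatorname{tr}(W^\top D^\dagger W)=\|W\|_*^2 .\tag{4}$$

The function $D\mapsto\mathbb E\,c(D,X)$ is convex and orthogonally invariant. Its minimum on $\mathcal D$ is therefore attained at a matrix with $N$ eigenvalues equal to $1/N$. By (G1), this minimum is $N/(N-s-1)$ if $N>s+1$. It is infinite otherwise; for $N<s$ this is because $e_1$ is almost surely outside the range of $XDX^\top$. In every case it exceeds $1+s/N\ge1+3\varepsilon$.

By lower semicontinuity and monotone convergence, each point of $\mathcal D$ has a compact neighborhood $\mathcal U$ with $\mathbb E\inf_{D\in\mathcal U}c(D,X)>1+3\varepsilon$. Cover $\mathcal D$ by finitely many such neighborhoods and apply the law of large numbers to each. By (4), almost surely for all large $m$, every feasible $W$ of rank at most $N$ has $\|W\|_*^2>(1+3\varepsilon)m$.

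On the other hand, the matrix $W^0$ of least-norm interpolants is feasible, and almost surely
$$\frac{\|W^0\|_*^2}{m}\le\frac dm\sum_je_1^\top(X_jX_j^\top)^{-1}e_1\ \longrightarrow\ \frac{d}{d-s-1}.$$
Choose $d>s+1$ with $(1+\varepsilon)^2d/(d-s-1)<1+3\varepsilon$, and then take $m$ large. □

### Proof of Proposition 3.3

We drop the index $j$. Put $a=\langle Z,B\rangle=\tau\operatorname{tr}(B^\top K^{-1}B)$. Then $H(K,\tau)=\tau f(B)+\tau a/2$, and $0\le a\le q$ by (B).

Let $\ell=\operatorname{tr}(V^\top K^{-1}V)$. The Woodbury identity gives
$$(K+VV^\top)^{-1}\preceq K^{-1}-\frac{K^{-1}VV^\top K^{-1}}{1+\ell}.$$
Using $B$ as a candidate in the new problem,
$$H(K+VV^\top,\tau+\theta)\le(\tau+\theta)f(B)+\frac{(\tau+\theta)^2}{2}\Big(\frac a\tau-\frac{\|V^\top Z\|_F^2}{\tau^2(1+\ell)}\Big).$$
The right side is at most
$$H(K,\tau)+\theta q+\frac{\theta^2a}{2\tau}-\frac{\|V^\top Z\|_F^2}{2(1+\ell)} .$$
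Since $\theta\le\eta\tau$, the two middle terms sum to at most $(1+\eta)\theta q\le e^\varepsilon\theta q$. Finally, either $\theta=0$, or $\theta\le1$ and $\ell\le\varepsilon$. In both cases $1/(1+\ell)\ge e^{-\varepsilon}\theta$. □

### Proof of Proposition 3.4

We work on the range of $\Psi$, which contains the range of $\Delta$. For $x\in[0,1]$, let $M=\Psi+x\Delta\succ0$ and $g(x)=\operatorname{tr}M^p$. Then
$$g'(x)=p\operatorname{tr}(M^{p-1}\Delta),\qquad g''(x)=p\sum_{r=0}^{p-2}h(r),\qquad h(r):=\operatorname{tr}(M^r\Delta M^{p-2-r}\Delta).$$

In an eigenbasis of $M$, with eigenvalues $\mu_i$, we have $h(r)=\sum_{i,l}\mu_i^r\mu_l^{p-2-r}\Delta_{il}^2$. So $h$ is convex on $\mathbb R$ and $h(-1)=h(p-1)$. It follows that $h(r)\le h(p-1)$ for $0\le r\le p-2$.

From $0\preceq\Delta\preceq\eta M$ we get $\Delta M^{-1}\Delta\preceq\eta\Delta$, and hence $h(p-1)\le\eta\operatorname{tr}(M^{p-1}\Delta)$. Therefore $g''\le p\eta\,g'=\varepsilon g'$, and
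$$g(1)-g(0)\le e^\varepsilon g'(0)=e^\varepsilon p\,\langle\Psi^{p-1},\Delta\rangle .$$
By concavity of the $p$-th root,
$$\|\Psi+\Delta\|_p-\|\Psi\|_p\le e^\varepsilon\,\frac{\langle\Psi^{p-1},\Delta\rangle}{\|\Psi\|_p^{p-1}} .$$
Hölder's inequality gives $\operatorname{tr}\Psi^{p-1}\le d^{1/p}\|\Psi\|_p^{p-1}$, and $d^{1/p}\le e^\varepsilon$ by the choice of $p$. □

### Proof of Theorem 3.5

Write
$$\rho=\|W^\star\|_*,\qquad G=\phi(W^\star)+\frac{\rho^2}{2R},\qquad B_j^\star=Q_j^\top W_j^\star .$$
A subscript $t$ refers to iteration $t$. Let $\Psi_{T+1}$ be the final value of $\sum_jQ_jY_jQ_j^\top$, and let $\psi=\|\Psi_{T+1}\|_\infty$.

*Step 1: the random directions are accurate.* The matrices $\Psi_t$ and $Z_{jt}$ are determined before $\Gamma_t$ is drawn. Apply the upper bound in (G2) to $\Psi_t^\kappa$, and the lower bound to each $Z_{jt}^\top Q_j^\top\Psi_t^\kappa$. A union bound over these $(m+1)T$ events shows that, with probability at least $1-\delta/2$, for all $j$ and $t$,
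$$\|V_{jt}^\top Z_{jt}\|_F^2\ge e^{-2\varepsilon}R\,\frac{\langle\Psi_t^{p-1},\,Q_jZ_{jt}Z_{jt}^\top Q_j^\top\rangle}{\operatorname{tr}\Psi_t^{p-1}} .\tag{5}$$
The rest of the proof is deterministic on this event. In particular, it does not matter that $\theta_{jt}$ depends on $\Gamma_t$.

*Step 2: the total gain is large if $\psi$ is large.* The damping rule gives
$$\theta_jZ_jZ_j^\top\preceq\theta_j\operatorname{tr}(Z_j^\top Y_j^{-1}Z_j)\,Y_j\preceq\eta Y_j .$$
Hence $0\preceq\Psi_{t+1}-\Psi_t\preceq\eta\Psi_t$. Multiply (5) by $\theta_{jt}$, sum over $j$, apply Prop. 3.4, and sum over $t$. Since $\Psi_1\preceq I$, we have $\|\Psi_1\|_p\le e^\varepsilon$, and so
$$\sum_{t,j}\theta_{jt}\|V_{jt}^\top Z_{jt}\|_F^2\ge e^{-4\varepsilon}R\big(\|\Psi_{T+1}\|_p-\|\Psi_1\|_p\big)\ge e^{-4\varepsilon}R\,(\psi-e^\varepsilon).\tag{6}$$

*Step 3: comparison with $W^\star$.* Since $-Z_{jt}\in\partial f_j(B_{jt})$,
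$$q_{jt}\le f_j(B_j^\star)+\langle Q_jZ_{jt},W_j^\star\rangle .\tag{7}$$
Let $S=[S_1,\dots,S_m]$ with $S_j=\sum_t\theta_{jt}Q_jZ_{jt}$. For a unit vector $u$, the Cauchy–Schwarz inequality and $\sum_t\theta_{jt}\le T$ give
$$\|S^\top u\|_2^2\le T\sum_{j,t}\theta_{jt}\|Z_{jt}^\top Q_j^\top u\|_2^2\le T\,u^\top\Psi_{T+1}u\le T\psi .$$
So $\langle S,W^\star\rangle\le\rho\sqrt{T\psi}$. Summing (7) with weights $\theta_{jt}$ and using $f_j\ge0$,
$$\sum_{t,j}\theta_{jt}q_{jt}\le T\phi(W^\star)+\rho\sqrt{T\psi}.\tag{8}$$

*Step 4: the final values.* At initialization,
$$H_j\le\frac1d\Big(f_j(B_j^\star)+\frac{\|B_j^\star\|_F^2}{2R}\Big).$$
Since $\sum_j\|B_j^\star\|_F^2\le\rho^2$, the initial values sum to at most $G$.

Let $\mathcal H$ be the sum of the final values $H_j(K_j,\tau_j)$. Summing Prop. 3.3 over $t$ and $j$ and inserting (6) and (8) gives
$$0\le\mathcal H\le G+R+e^\varepsilon\Big(T\phi(W^\star)+\rho\sqrt{T\psi}\Big)-\tfrac12e^{-5\varepsilon}R\,\psi .\tag{9}$$
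Here we rounded the constant term $\frac12e^{-4\varepsilon}R$ up to $R$. Maximizing the right side over $\psi\ge0$ yields
$$\mathcal H\le e^{7\varepsilon}(T+1)G+R .\tag{10}$$

Inequality (9) also bounds $\psi$. Divide it by $R$, and use $\rho\le R$, $\phi(W^\star)\le R/\varepsilon$ and $\varepsilon\le1/20$. We have $\frac12e^{-5\varepsilon}\ge\frac38$ and $e^\varepsilon\sqrt{T\psi}\le\psi/8+3T$. Therefore
$$\frac\psi4\le\frac1\varepsilon+\frac32+\frac{2T}\varepsilon+3T\le\frac{5T}\varepsilon ,$$
that is, $\psi\le20T/\varepsilon$.

*Step 5: each task is rarely damped.* Fix $j$ and put $\Lambda=\log(20\,dmT/\varepsilon)$. The quantities $K_j$, $\tau_j$ and $Y_j$ never decrease. Since $\operatorname{tr}D\le(T+1)R$ and $Q_jY_jQ_j^\top\preceq\Psi_{T+1}$, they stay in the ranges
$$\frac RdI\preceq K_j\preceq(T+1)R\,I,\qquad \frac1d\le\tau_j\le T+1,\qquad \frac1mI\preceq Y_j\preceq\frac{20T}{\varepsilon}I .$$
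Recall that $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, and that $\log(1+x)\ge x/2$ on $[0,1]$. An iteration with $\theta_j<1$ is of one of three types.

- $\operatorname{tr}(V_j^\top K_j^{-1}V_j)>\varepsilon$. Then $\det K_j$ grows by a factor of at least $1+\varepsilon$. This happens at most $2s\Lambda/\varepsilon$ times.
- $\theta_j=\eta\tau_j$. Then $\tau_j$ grows by the factor $1+\eta$. This happens at most $2\Lambda/\eta$ times.
- $\theta_j\operatorname{tr}(Z_j^\top Y_j^{-1}Z_j)=\eta$. Then $\det Y_j$ grows by a factor of at least $1+\eta$. This happens at most $2s\Lambda/\eta$ times.

By (3), there are at most $6s\Lambda/\eta\le\varepsilon T$ such iterations. So every task ends with $\tau_j\ge\bar\tau:=(1-\varepsilon)T$.

*Step 6: conclusion.* The arithmetic–geometric mean inequality gives
$$\omega(D,B)\le\frac{\operatorname{tr}D}{2\bar\tau}+\frac{\bar\tau}2\sum_j\operatorname{tr}(B_j^\top K_j^{-1}B_j).$$
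The final $B_j$ solves (2), and $\tau_j\ge\bar\tau$, $f_j\ge0$ and $\operatorname{tr}D=(T+1)R$. Together with (10), this gives
$$\sum_jf_j(B_j)+\omega(D,B)\le\frac{\mathcal H+(T+1)R/2}{\bar\tau}\le e^{7\varepsilon}\,\frac{T+3}{(1-\varepsilon)T}\Big(G+\frac R2\Big).$$
By (3) we have $T\ge3/\varepsilon$, and also $1/(1-\varepsilon)\le e^{2\varepsilon}$. So the right side is at most $e^{10\varepsilon}(G+R/2)$. □

**Remark (inexact fits).** Suppose the local solver returns $Z$ and $B=KZ/\tau$ with Fenchel gap $f_j(B)+f_j^*(-Z)+\langle Z,B\rangle\le\gamma$, where $f_j^*$ is the convex conjugate. Then $B$ is $\tau\gamma$-optimal in (2), and (7) holds up to an additive $\gamma$. Over all fits, including the last, these errors add at most $m(T+3)^2\gamma$ to (9). That inequality has $R/2$ to spare, so Theorem 3.5 remains true with $\gamma=R/(2m(T+3)^2)$.

### Proof of Theorem 3.6 and Corollary 3.7

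The operation counts were derived in Sec. 3.2. We show that the procedure with parameter $\varepsilon\le1/20$ achieves the factor $1+40\varepsilon$.

For every $W$ we have $\|W\|_*\ge\|W\|_F\ge m^{-1/2}\sum_j\|Q_j^\top W_j\|_F$. If $W_j=Q_jB_j$ for all $j$, then $\|W\|_*\le\sqrt s\sum_j\|B_j\|_F$. With (B), these give
$$F_0/\sqrt m\le\phi^\star\le\sqrt s\,F_0 .$$

Let $W^\star$ solve (1), and put $R^\star=\|W^\star\|_*+\varepsilon\phi^\star$. Then $\varepsilon\phi^\star\le R^\star\le2\phi^\star$, so the grid contains a radius $R\in[R^\star,(1+\sqrt\varepsilon)R^\star]$. The hypotheses of Theorem 3.5 hold for this radius, and
$$\phi(W^\star)+\frac{\|W^\star\|_*^2}{2R}+\frac R2\le\phi(W^\star)+\Big(1+\frac\varepsilon2\Big)R^\star\le e^{3\varepsilon/2}\phi^\star .$$

Condition on an output $(D,B)$ of that run which satisfies the conclusion of Theorem 3.5. By Prop. 3.1, each sampled pair has $\mathbb EJ\le e^{12\varepsilon}\phi^\star$. Every candidate, from any radius, satisfies $J\ge\phi_\lambda(AC)\ge\phi^\star$. Markov's inequality applied to $J-\phi^\star$ shows that, with probability at least $1/2$,
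$$J-\phi^\star\le2(e^{12\varepsilon}-1)\phi^\star\le40\varepsilon\,\phi^\star .$$
All the independent samples fail with probability at most $\delta/2$. Hence, with probability at least $1-\delta$, the candidate with the least $J$ has objective at most $(1+40\varepsilon)\phi^\star$.

For the corollary, set the columns without prescribed entries to zero. For each other column, let $L_j$ be zero at the prescribed values and infinite elsewhere. Then $\mathrm{nnz}\le sk$, and each $B_j$ is fixed by the data. □

### Proof of Proposition 4.1

Since $\|W\|_*\ge\sum_j|W_{jj}|$, we have $\phi^\star\ge\sum_j\min_x\big(\frac12(x-y_j)^2+\lambda|x|\big)$. Equality holds at $W=vv^\top$ with $v_j=\sqrt{y_j-\lambda}$. In particular, $\phi^\star\le\lambda\sum_jy_j\le m/8$.

We claim that after $t$ iterations the iterate is diagonal, with entries $y_j-\lambda$ at the $t$ largest indices and zero elsewhere. This holds for $t=0$. At such an iterate the negative gradient is diagonal. Its entries equal $\lambda$ at the indices already used, and they equal the distinct numbers $y_j>1$ at the others.

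The leading singular pair therefore selects $e_je_j^\top$ for the largest unused index $j$. Exact line search gives it the weight $y_j-\lambda$. The weights already chosen remain optimal on their support, so corrective steps change nothing. This proves the claim.

For $t\le m/2$, at least $m/2$ tasks still have loss above $1/2$. So $\phi_\lambda(W_t)>m/4\ge2\phi^\star$. □
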